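# A SHORT PROOF OF THE CONSISTENCY OF AN ORTHOGONAL SERIES ESTIMATE OF TIME-VARYING REGRESSION

Claude

*Autonomous unpublished manuscript*

## Summary

Greblicki, Rutkowska and Rutkowski gave conditions for weak and strong pointwise consistency of an orthogonal series estimate in the model $Y_n=t_n(X_n)R(X_n)+Z_n$. We give short proofs of both theorems. The strong theorem follows from one elementary maximal inequality, applied to the sum of squared coefficient errors, and one of its summability conditions is not needed. For that theorem we take the truncation points to be nondecreasing, and we keep two conditions which the original proof uses but the printed statement omits. Examples show that the statement is false without either condition, or without monotone truncation in the denominator.

*Key words and phrases:* Nonstationary regression, orthogonal series, stochastic approximation, strong consistency, maximal inequality.

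## 1. Introduction

Consider independent observations $(X_n,Y_n)$ with

$$Y_n=R_n(X_n)+Z_n,\qquad R_n=t_nR,\qquad n=1,2,\dots$$

The $X_n$ have a common density $f$ on a Borel subset $\mathcal X$ of a Euclidean space. The $Z_n$ are i.i.d. with mean zero and finite variance, and $Z_n$ is independent of $X_n$. The problem is to follow the unknown, possibly divergent, sequence $R_n(x)$.

Greblicki, Rutkowska and Rutkowski [9] divided a recursive series estimate of $R_nf$ by the density estimate of Čencov [3] and Schwartz [10]. Their main results, Theorems 1 and 2, assert consistency in probability and with probability one. Convergence in probability in related nonstationary settings was later studied in [8] and [12]. We know of no other proof of the almost sure theorem.

The proof in [9] bounds the conditional second moment of the error from *above*, in order to use a lemma of Van Ryzin [11]. This requires estimates for the new observation, for the newly added terms of the series, and for a cross product. The denominator is treated separately by Kolmogorov's strong law.

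We pass to the sum of squared coefficient errors and bound its conditional expectation from *below*. New observations and new terms then make nonnegative contributions, which can be discarded. The same argument serves for numerator and denominator.

The maximal inequality that we use is not new. It is a form of the inequality of Chow [4] and Birnbaum and Marshall [2], and we include its proof. Engländer [7] derives almost sure limits from similar lower bounds. Atchadé [1] applies an extension of the inequality to kernel regression, with a remainder for the change of bandwidth. In our argument the change of truncation point leaves no remainder.

The printed Theorem 2 of [9] is false if taken literally, and we read it with two conventions.

* It includes conditions (21) and (22) of [9]. These are hypotheses of Lemma 3 there, from which the theorem is deduced.
* The truncation points are nondecreasing. For the numerator this is presupposed in [9], and it can be avoided (Remark 1). For the denominator it is not mentioned, but it cannot be omitted. The gap is in Lemma 4 of [9], which applies Kolmogorov's law to a triangular array.

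Section 2 fixes the notation. Sections 3 and 4 prove the two main theorems, and Section 5 recovers the results of [9] for power sequences. Section 6 contains the counterexamples.

## 2. Preliminaries and assumptions

The standing assumptions are those of [9]: $\int R^2f<\infty$, and there are numbers $c_n$ with

$$\tau_n=\sup_x|t_n(x)-c_n|\to0 .$$

As in [9], we use the consequences $\int|R|f<\infty$ and $EY_n^2\le K(1+c_n^2)$. The letter $K$ denotes constants independent of $n$ and $j$.

Let $g_0,g_1,\dots$ be a complete orthonormal system on $\mathcal X$ with $|g_j|\le G_j$. Put $h=Rf$ and $h_n=R_nf$, and let $a_j$, $a_{jn}$, $b_j$ be the coefficients of $h$, $h_n$, $f$. Given gains $\gamma_n>0$, define $\hat a_{j0}=0$ and

$$\hat a_{j,n+1}=(1-\gamma_n)\hat a_{jn}+\gamma_nY_{n+1}g_j(X_{n+1}),\qquad \hat b_{jn}=\frac1n\sum_{i=1}^ng_j(X_i).\tag{1}$$

The estimate is $\hat R_n=\hat h_n/\hat f_n$ (zero if $\hat f_n=0$), where

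$$\hat h_n=\sum_{j=0}^{N(n)}\hat a_{jn}g_j,\qquad \hat f_n=\sum_{j=0}^{M(n)}\hat b_{jn}g_j .$$

Write

$$S_n=\sum_{j=0}^{N(n)}G_j^2,\qquad T_n=\sum_{j=0}^{M(n)}G_j^2,\qquad d_n=\sup_j\frac{E(\hat a_{jn}-a_{jn})^2}{G_j^2}.$$

This $d_n$ equals that of [9], since a ratio of sums is at most the largest ratio of corresponding terms. The conditions of [9] are as follows.

| | Condition | Number in [9] |
|---|---|---|
| (C1) | $d_n^{1/2}S_n\to0$ | (21) |
| (C2) | $\tau_nS_n\to0$ | (22) |
| (C3) | $(1+c_n^2)T_n^2/n\to0$ | (30) |
| (C4) | $\sum\gamma_n^2(1+c_n^2)T_n^2<\infty$ | (33) |
| (C5) | $\sum\gamma_nd_nS_n^2<\infty$ | (34) |
| (C6) | $\sum d_nS_n\sum_{k=N(n)}^{N(n+1)}G_k^2<\infty$ | (35) |
| (C7) | $\sum n^{-2}(1+c_n^2)T_n^2<\infty$ | (44) |

We call a point $x$ *admissible* if $f(x)>0$ and conditions (24) and (31) of [9] hold, that is,

$$c_n\Big[\sum_{j=0}^{N(n)}a_jg_j(x)-h(x)\Big]\to0,\qquad(1+|c_n|)\Big[\sum_{j=0}^{M(n)}b_jg_j(x)-f(x)\Big]\to0.\tag{2}$$

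The random part of the error will be controlled by

$$U_n=S_n\sum_{j=0}^{N(n)}(\hat a_{jn}-E\hat a_{jn})^2,\qquad V_n=T_n\sum_{j=0}^{M(n)}(\hat b_{jn}-b_j)^2 .$$

Directly from the definitions,

$$EU_n\le d_nS_n^2,\qquad EV_n\le T_n^2/n.\tag{3}$$

Let $\mathcal F_n$ be the $\sigma$-field generated by the first $n$ observations.

**LEMMA A** (cf. [2], [4]). *Let $W_n\ge0$ be integrable and $\mathcal F_n$-measurable, with $\liminf EW_n=0$. Suppose that for large $n$*

$$E(W_{n+1}\mid\mathcal F_n)\ge W_n-D_n,$$

*where $D_n\ge0$ and $\sum ED_n<\infty$. Then $W_n\to0$ almost surely.*

PROOF. Fix $\varepsilon>0$ and a large $m$. For $n\ge m$ let $A_n=\{\max_{m\le k\le n}W_k>\varepsilon\}$. Since $A_n\in\mathcal F_n$, and $W_{n+1}>\varepsilon$ on $A_{n+1}\setminus A_n$,

$$E(W_{n+1};A_{n+1})\ge E(W_n;A_n)-ED_n+\varepsilon P(A_{n+1}\setminus A_n).$$

Summing, and using $E(W_m;A_m)\ge\varepsilon P(A_m)$, we get

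$$\varepsilon P(A_n)\le EW_n+\sum_{k\ge m}ED_k .$$

Let $n\to\infty$ along a subsequence on which $EW_n\to0$, and then let $m\to\infty$. ∎

## 3. Convergence in probability

**LEMMA 1.** *Assume (C1) and (C2), and let $x$ be admissible. If $U_n\to0$ and $(1+|R_n(x)|)^2V_n\to0$, in probability or almost surely, then $\hat R_n(x)-R_n(x)\to0$ in the same sense.*

PROOF. We have $|E\hat a_{jn}-a_{jn}|\le G_jd_n^{1/2}$ and $|a_{jn}-c_na_j|\le G_j\tau_n\int|R|f$. Hence

$$|E\hat a_{jn}-c_na_j|\le G_j(d_n^{1/2}+K\tau_n).\tag{4}$$

It follows that

$$|E\hat h_n(x)-h_n(x)|\le(d_n^{1/2}+K\tau_n)S_n+\Big|c_n\Big[\sum_{j=0}^{N(n)}a_jg_j(x)-h(x)\Big]\Big|+\tau_n|h(x)|\to0 .$$

Now use Cauchy's inequality, (2), and $R_n(x)=O(1+|c_n|)$. At the point $x$, with nonrandom $o(1)$ terms,

$$|\hat h_n-h_n|\le U_n^{1/2}+o(1),\qquad(1+|R_n|)\,|\hat f_n-f|\le(1+|R_n|)V_n^{1/2}+o(1).\tag{5}$$

In particular $\hat f_n(x)\to f(x)>0$. The identity

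$$\hat R_n-R_n=\{(\hat h_n-h_n)-R_n(\hat f_n-f)\}/\hat f_n$$

finishes the proof. ∎

**THEOREM 1.** *Under (C1), (C2) and (C3), $\hat R_n(x)-R_n(x)\to0$ in probability at every admissible $x$.*

PROOF. By (3), both quantities in Lemma 1 tend to zero in mean. ∎

## 4. Almost sure convergence

**LEMMA 2.** *If $N(n)$ is nondecreasing and (C1), (C5) hold, then $U_n\to0$ almost surely.*

PROOF. Put $e_{jn}=\hat a_{jn}-E\hat a_{jn}$. By (1), $E(e_{j,n+1}\mid\mathcal F_n)=(1-\gamma_n)e_{jn}$, so

$$E(e_{j,n+1}^2\mid\mathcal F_n)\ge(1-\gamma_n)^2e_{jn}^2 .$$

Sum over $j\le N(n)$, discard the terms with $j>N(n)$, and use $S_{n+1}\ge S_n$. This gives

$$E(U_{n+1}\mid\mathcal F_n)\ge(1-\gamma_n)^2U_n\ge U_n-2\gamma_nU_n.\tag{6}$$

By (3), $EU_n\to0$ and $\sum\gamma_nEU_n<\infty$. Lemma A applies. ∎

The denominator has to be multiplied by a weight, because $R_n(x)$ may be unbounded.

**LEMMA 3.** *Let $M(n)$ be nondecreasing. Let $w_n>0$ and $\lambda_n\ge0$ be numbers such that $\lambda_n\le1$ and $w_{n+1}\ge(1-\lambda_n)w_n$ for large $n$, and*

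$$\sum(\lambda_n^2+n^{-2})\,w_n^2T_n^2<\infty.\tag{7}$$

*Then $w_n^2V_n\to0$ almost surely.*

PROOF. The $\hat b_{jn}$ obey the recursion in (1) with $Y_{n+1}=1$ and gain $1/(n+1)$. So the argument for (6) shows that $W_n=w_n^2V_n$ satisfies, for large $n$,

$$E(W_{n+1}\mid\mathcal F_n)\ge(1-\lambda_n)^2\Big(1-\frac1{n+1}\Big)^2W_n\ge W_n-2\Big(\lambda_n+\frac1n\Big)W_n .$$

Since $\lambda_n/n\le\lambda_n^2+n^{-2}$, (3) and (7) give $\sum(\lambda_n+1/n)EW_n<\infty$. This also forces $\liminf EW_n=0$, and Lemma A applies. ∎

**THEOREM 2.** *Let $N(n)$ and $M(n)$ be nondecreasing, and assume (C1), (C2) and (C5). Suppose also that one of the following holds:*

(a) *conditions (C4) and (C7);*

(b) $\sum n^{-2}\big(1+\max_{i\le n}c_i^2\big)T_n^2<\infty$.

*Then $\hat R_n(x)-R_n(x)\to0$ almost surely at every admissible $x$.*

PROOF. By Lemmas 1 and 2, it is enough to find weights as in Lemma 3 with $1+|R_n(x)|=O(w_n)$.

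In case (b), take $w_n=1+\max_{i\le n}|c_i|$ and $\lambda_n=0$.

In case (a), suppose first that all $a_j$ vanish. Then (2) gives $R_n(x)\to0$, and we take $w_n=1$, $\lambda_n=0$. Otherwise fix $j$ with $a_j\ne0$ and put

$$m_n=E\hat a_{jn},\qquad w_n=1+|m_n|,\qquad\lambda_n=\gamma_n .$$

Condition (C1) implies $d_n\to0$, so $m_n=c_na_j+o(1)$ by (4). Thus $w_n$ has the exact order of $1+|c_n|$, and (7) follows from (C4) and (C7). Taking expectations in (1) gives

$$(1-\gamma_n)(m_{n+1}-m_n)=\gamma_n(a_{j,n+1}-m_{n+1})=o(\gamma_n).$$

Also $\gamma_n\to0$ by (C4). Hence $w_{n+1}\ge w_n-\gamma_n\ge(1-\gamma_n)w_n$ for large $n$. ∎

Case (a) is Theorem 2 of [9], under the conventions of Section 1 and with (C6) deleted. No monotonicity of $c_n$ or $\gamma_n$ is required. Case (b) shows that (C4) can be deleted as well when $|c_n|$ is bounded or nondecreasing, for (b) is then equivalent to (C7).

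*Remark 1.* Monotonicity of $N(n)$ can be replaced by (C6), with the inner sum taken over the indices between $N(n)$ and $N(n+1)$. At a step with $N(n+1)<N(n)$, the bound (6) loses the additional amount

$$U_n-S_{n+1}\sum_{j=0}^{N(n+1)}e_{jn}^2 .$$

This is a nonnegative combination of the $e_{jn}^2$. Its expectation is therefore at most $d_n(S_n^2-S_{n+1}^2)\le2d_nS_n(S_n-S_{n+1})$, which is summable over such steps by (C6). Add it to $D_n$ in Lemma A.

*Remark 2.* Condition (33) of [9] is stated with $M(n)$, as in (C4), but the proof there uses it with $N(n)$. If $N(n)$ was intended, the theorem is false for general $c_n$ (Example 2). Case (b), which does not involve (C4), is then a corrected version.

## 5. The rate of convergence of $\{d_n\}$

In this section $q^+=\max(q,0)$, and we assume

$$\gamma_n=\delta n^{-r}\ \ (n\ge1),\qquad\sup_x|t_{n+1}(x)-t_n(x)|=O(n^{-p}),\qquad c_n=O(n^q),\tag{8}$$

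where $\delta>0$ and $2q^+<r<\min(1,p)$. Put $s=\min\{2(p-r),\,r-2q^+\}$. The next result is Theorem 3 of [9], obtained there by the method of Dupač [6]. We treat bias and variance separately. The final induction is a case of Chung's lemma [5].

**THEOREM 3.** *Under (8), $d_n=O(n^{-s})$.*

PROOF. Let $\beta_n=\sup_j|E\hat a_{jn}-a_{jn}|/G_j$ and $v_n=\sup_j\operatorname{var}(\hat a_{jn})/G_j^2$, so that $d_n\le\beta_n^2+v_n$. By (1) and (8), for large $n$,

$$\beta_{n+1}\le(1-\gamma_n)\beta_n+Kn^{-p},\qquad v_{n+1}\le(1-\gamma_n)v_n+K\gamma_n^2n^{2q^+}.$$

Both inequalities have the form $u_{n+1}\le(1-\gamma_n)u_n+K\gamma_nn^{-\kappa}$, with $\kappa=p-r$ and $\kappa=r-2q^+$ respectively. Since $r<1$, we have $(1-\gamma_n/2)n^{-\kappa}\le(n+1)^{-\kappa}$ for large $n$. Induction gives $u_n\le Ln^{-\kappa}$ for a sufficiently large $L\ge2K$. ∎

Theorems 4 and 5 of [9] follow, the latter for nondecreasing truncation points.

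**THEOREM 4.** *Assume (8), (C2) and $n^{-s/2}S_n\to0$. Let $f(x)>0$, and let the two brackets in (2) be $o(n^{-q})$ and $o(n^{-q^+})$ respectively.*

(i) *If $n^{q^+-1/2}T_n\to0$, then $\hat R_n(x)-R_n(x)\to0$ in probability.*

(ii) *If $N(n)$ and $M(n)$ are nondecreasing, $\sum n^{-r-s}S_n^2<\infty$ and $\sum n^{2q^+-2}T_n^2<\infty$, then $\hat R_n(x)-R_n(x)\to0$ almost surely.*

PROOF. The point $x$ is admissible, and Theorem 3 gives (C1). In (i), (C3) holds and Theorem 1 applies. In (ii), the two series give (C5) and condition (b) of Theorem 2. ∎

## 6. Examples

These examples justify the conventions of Section 1 and the claim in Remark 2. They play no part in the proofs above. Each fails at one admissible point, which suffices because the theorems concern every such point.

### A common construction

Let $\mathcal X=[0,\infty)$. Take the orthonormal basis formed by $g_0=1_{[0,1]}$, the Haar wavelets of $(0,1]$, and the Haar wavelets of all scales of $(1,\infty)$. For $k\ge1$ let $\eta_k$ equal $1$ and $-1$ on the two halves of $I_k=(2^{-k},2^{1-k}]$, and $0$ elsewhere. Give the wavelet $\psi_k=2^{k/2}\eta_k$ the value $2^{k/2}$ at the origin, and give all other wavelets the value $0$ there. Let $G_j=\sup|g_j|$.

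We order the basis so that $\psi_k=g_{j_k}$ with $j_1<j_2<\cdots$, and

$$\sum_{j\le j_k}G_j^2=O(2^k),\qquad\sum_{j\le n}G_j^2=O(\log n).$$

To do so, first reserve infinitely many wide wavelets whose squared bounds are summable. Insert the remaining wavelets among the $\psi_k$ sparsely enough for the first estimate. Then insert the reserved ones in runs long enough for the second.

Let $f=2^k/(k(k+1))$ on $I_k$, $f(0)=1$, and $f=0$ on $(1,\infty)$. Take

$$R=1,\qquad Z_n=0,\qquad N(n)=n,\qquad\gamma_0=1,\qquad\gamma_n=n^{-2/3}.$$

Every partial sum of the expansion of $f=h$ equals $1$ at the origin, so $x=0$ is admissible. Since $S_n=O(\log n)$, any bound $d_n=O(n^{-s})$ with $s>1/3$ implies (C1), (C5) and (C6). For (C6), sum over dyadic blocks.

If $M(n)=j_k$, then $\hat f_n(0)-1$ is the mean of $n$ independent copies of $\sum_{l\le k}2^l\eta_l(X_1)$. This variable is centred, is bounded by $2^k$, and has variance at least $4^k/(k(k+1))$. Suppose $2^k\asymp n^a$ along a subsequence, with $a>0$. Lindeberg's central limit theorem shows that along it

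$$n^\theta|\hat f_n(0)-1|\to\infty\quad\text{in probability whenever }\theta+a>1/2.\tag{9}$$

Suppose further that $t_n\equiv c_n\ge1$ and (C1) holds. Then $\hat h_n(0)-c_n\to0$ in probability, by (3) and (5). Consistency of $\hat R_n(0)$ would therefore imply

$$c_n(\hat f_n(0)-1)=c_n\,\frac{\hat h_n(0)-\hat R_n(0)}{\hat R_n(0)}\to0\quad\text{in probability}.\tag{10}$$

### Example 1: $M(n)$ not monotone

Let $t_n\equiv c_n=1$. Put $M(2^m)=j_{\lceil3m/5\rceil}$ for $m\ge1$, and $M(n)=n$ otherwise. Theorem 3 gives $d_n=O(n^{-2/3})$. We have $T_n=O(n^{3/5})$ at powers of two and $T_n=O(\log n)$ elsewhere.

Thus (C1), (C2) and (C4)–(C7) hold, as do the printed hypotheses of Theorem 5 of [9]. But (9), with $a=3/5$ and $\theta=0$, contradicts (10).

### Example 2: $S_n$ in place of $T_n$ in (C4)

Let $M(n)=j_k$ with $k=1+\lfloor0.49\log_2n\rfloor$, a nondecreasing sequence, and let

$$t_n\equiv c_n=1+\sum_{m\ge1}2^{0.02m}\big(1-2^{-0.92m}|n-2^m|\big)^+ .$$

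Then (8) holds with $p=0.9$ and $q=0.02$, so $d_n=O(n^{-7/15})$. Conditions (C1), (C2), (C5), (C6) and the modified (C4) hold. So does (C7), whose series is at most $K\sum n^{-1.02}+K\sum2^{-0.06m}$.

At $n=2^m$, however, $c_n\ge n^{0.02}$. Hence (9), with $a=0.49$ and $\theta=0.02$, contradicts (10).

### Example 3: (C2) omitted

Let $M(n)=n$, $c_n=1$ and $t_n=1+\varepsilon_n\sum_k\eta_k$, where

$$B_n=\sum_{k:\,j_k\le n}\frac{2^k}{k(k+1)},\qquad\varepsilon_n=\frac1n\sum_{i=1}^n(1+B_i)^{-1/2}.$$

Then $\varepsilon_n\to0$, $\varepsilon_nB_n\to\infty$ and $\varepsilon_{n+1}-\varepsilon_n=O(1/n)$. Theorem 3 gives $d_n=O(n^{-2/3})$, so (C1) and (C4)–(C7) hold.

Since $\sum_{j\le n}a_{jn}g_j(0)=1+\varepsilon_nB_n$, we get $\hat h_n(0)\to\infty$ in probability. But $\hat f_n(0)\to1$ in probability and $R_n(0)=1$.

### Example 4: (C1) omitted

Let $M(n)=n$. In each block $2^m\le n<2^{m+1}$, $m\ge1$, choose one $n$ with $G_n^2+G_{n+1}^2=O(m2^{-m})$, and call the set of chosen indices $J$. Let $t_n\equiv c_n$ equal $2$ on $J$ and $1$ elsewhere.

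Since $0\le(1-\gamma_k)\gamma_{k-1}\le\gamma_k$, each observation has weight at most $\gamma_{n-1}$ in $\hat a_{jn}$. So $\hat a_{jn}$ differs from its value in the model $t_n\equiv1$ by at most $KG_jn^{-2/3}\log n$. Theorem 3, applied to that model, yields

$$E(\hat a_{jn}-a_j)^2\le KG_j^2n^{-2/3}.$$

Thus $d_n$ is bounded on $J$ and is $O(n^{-2/3})$ off $J$, and (C2) and (C4)–(C7) hold. Yet $\hat R_n(0)\to1$ in probability, while $R_n(0)=2$ for $n\in J$.
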